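\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{\LARGE\bf Exact Search Trees of Depth $O(n\log(n\log 2\kappa))$ for Box-QPs\\ with a Fixed Positive Definite Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once a matrix has been factorized, each new linear system with that matrix costs $O(n^2)$ operations. The execution time certificate of Wu and Braatz for box-constrained quadratic programs (Box-QPs) is $O(n^3\log(n/\epsilon))$ for each new linear term, even when the Hessian never changes. How far can this online cost be reduced if offline computation and storage are unrestricted? For every fixed positive definite Hessian with condition number $\kappa$, and every linear term that is affine in $d\le n$ parameters, this article constructs a \textit{deterministic} binary tree of hyperplane tests of depth $O(n+d\log(n\log 2\kappa))$ that returns the \textit{exact} minimizer for all real parameter values. The best general point location bound gives depth $O(nd\log^2 2d)$, with randomization. The online cost becomes $O(nd+d^2\log(n\log2\kappa))$ real arithmetic operations, which is $O(n^2\log n)$ whenever $\log\kappa$ is polynomial in $n$. Examples that need $\Omega(n)$ tests and $\Omega(nd)$ operations show that, in the worst case, at most the logarithmic factor can be removed. For semidefinite Hessians and linear terms with entries in $[-1,1]$, accuracy $\epsilon$ is reached within the same bounds with $1/\epsilon$ in place of $\kappa$. The trees can have exponential size, and the constants are large.
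\end{abstract}

\section{Introduction}
Real-time applications of quadratic programming (QP), such as model predictive control (MPC), need a bound on the work per sampling instant that holds for every measurement. Wu and Braatz \cite{WB} take the direct methods for linear systems as the standard for such a certificate. They reduce several problem classes to a box-constrained QP (Box-QP) with $n$ variables, and solve it by an interior-point method (IPM) that maintains one inverse through rank-1 updates. With the logarithm kept, their bounds are $O(\sqrt n\log(n/\epsilon))$ iterations, $O(n\log(n/\epsilon))$ updates, and $O(n^3\log(n/\epsilon))$ operations.

Direct methods have a second advantage. Their $O(n^3)$ work depends only on the matrix, and each right-hand side then costs $O(n^2)$. In linear time-invariant MPC the Hessian is likewise known in advance. It is observed in \cite{WB} that the initial inversion can be moved offline, but the rank-1 updates depend on the linear term, so the online certificate stays cubic. This article asks whether any amount of offline work can bring the online cost of a Box-QP close to that of a triangular solve.

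The usual way to move work offline is explicit MPC \cite{BMDP}. The minimizer is piecewise affine in the $d$ parameters, with at most $3^n$ pieces. Evaluating the right piece costs $O(nd)$, so the difficulty is to find it. A hyperplane test costs $O(d)$, and general point location methods use about $nd$ tests. For $d=n$ the total is cubic again. This article shows that about $n+d$ tests suffice, up to a logarithmic factor, when the Hessian is positive definite.

\subsection{Related work}
Binary trees of hyperplane tests were introduced into explicit MPC in \cite{TJB}. Their depth is logarithmic in the number of regions if balanced splitting hyperplanes exist at every node. A hyperplane can cut through many regions, however, and the construction does not guarantee balance. Ref.\ \cite{JGR} reduces point location for parametric linear programs to a nearest neighbor search, whose time is logarithmic for a fixed dimension.

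Bounds that are polynomial in the dimension come from locating the parameter in the arrangement of all $N$ facet hyperplanes. This approach began with \cite{MadH,Meiser} and was improved in \cite{ES,HKLM}. The best bound is a randomized tree of depth $O(d\log^2(2d)\log(N/\delta))$ with error probability $\delta$ \cite[Thm.~1.5]{HKLM}. For general arrangements the product $d\log N$ cannot be avoided, since there can be $N^{\Omega(d)}$ cells. A Box-QP has $N\le 2n3^n$, and exponentially many pieces occur already for $d=1$, as the Lasso paths of \cite{MY} show. Thus these results give depth $O(nd\log^2 2d)$ at constant error probability.

The proof below draws on several known ideas. Approximate monotonicity of the central path appears in \cite{VY}, and fixing variables one scale at a time goes back to \cite{Tardos}. Dense balls and random projections are standard in nearest neighbor search \cite{IM,Kleinberg}. Weights that tolerate wrong answers come from \cite{Rivest,LW}, and backtracking after wrong answers from \cite{FRPU}. A union bound over all transcripts is used in a similar way in interactive coding \cite{Haeupler}. As in \cite{WB}, the variables are recorded only up to a multiplicative tolerance.

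\subsection{Contributions}
Let the Hessian be fixed, let the linear term be affine in $d\le n$ parameters, and allow unlimited offline computation and storage. This article
\begin{itemize}
\item[1)] constructs, for every positive definite Hessian with condition number $\kappa$, an exact deterministic search tree of depth
\[
O\big(n+d\log(n\log 2\kappa)\big),
\]
which takes $O(nd+d^2\log(n\log 2\kappa))$ online operations (Theorem~\ref{thm_box});
\item[2)] gives examples that need $\Omega(n)$ tests and $\Omega(nd)$ operations (Theorem~\ref{thm_lower}), so that for polynomially bounded $\log\kappa$ the construction is worst-case optimal when $d\le n/\log n$, and within a factor $O(\log n)$ of optimal for all $d\le n$;
\item[3)] derives the \textit{data-independent} depth $O(n+d\log(n\log(2/\epsilon)))$ for objective accuracy $\epsilon$, valid for all positive semidefinite Hessians and linear terms with entries in $[-1,1]$ (Corollary~\ref{cor_psd}).
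\end{itemize}
The first item is the main result. The examples in the second item use known techniques.

\subsection{Notation}
The all-ones vector is $e$, and $\col(x,s)$ stacks two vectors. Quotients, absolute values, and inequalities of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. The set of nonzero coordinates of $u$ is $\supp u$. The symbol $\log$ has base $2$. Real arithmetic operations, comparisons, and moves to a child node have unit cost. We use the standard fact that $f$ affine functions on $\rr^d$ have at most $(2f+1)^d$ sign vectors in $\{-,0,+\}^f$.

\section{Problem Formulations}
Let $n\ge2$ and $1\le d\le n$. Consider the Box-QP
\begin{equation}\label{eqn_box}
\min_{-e\le z\le e}\ \tfrac12 z^\top Hz+z^\top h,\qquad h=h_0+Ew,
\end{equation}
where the real data $H=H^\top$, $h_0$, and $E$ are known offline, and $w\in\rr^d$ arrives online. Except in Corollary~\ref{cor_psd}, $H\succ0$ and $\kappa=\lambda_{\max}(H)/\lambda_{\min}(H)$.

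\begin{definition}
A \emph{search tree} is a finite binary tree. Each internal node tests an affine inequality in $w$, and each leaf stores an affine map of $w$. The tree is \emph{exact} if, for every $w\in\rr^d$, the map at the leaf reached by $w$ gives the solution at $w$.
\end{definition}
The tested hyperplanes need not be facets of the regions.

\subsection{Box-QP to a positive definite complementarity problem}
The construction applies to every linear complementarity problem (LCP)
\begin{equation}\label{eqn_lcp}
s=Mx+q,\qquad x,s\ge0,\qquad x^\top s=0,
\end{equation}
where $M\in\rr^{m\times m}$ is symmetric, $I\preceq M\preceq KI$, and $q$ is affine in $w$. Its solution $u=\col(x,s)$ is unique, and is continuous and positively homogeneous in $q$ \cite{CPS}. We write $u(w)$ for the solution at parameter $w$.

\begin{lemma}\label{lem_reduction}
The minimizer of \eqref{eqn_box} is an affine function of $w$ and of the solution of an LCP \eqref{eqn_lcp} with $m=2n$ and $K=2\kappa$.
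\end{lemma}
\begin{proof}
Let $z$ be the minimizer, and let $\gamma,\theta\ge0$ be the multipliers of the upper and lower bounds, so that $z=-H^{-1}(h+\gamma-\theta)$. Put $\lambda=\lambda_{\max}(H)$, $Z=\lambda H^{-1}$, and
\[
M=\begin{bmatrix}Z&I-Z\\ I-Z&Z\end{bmatrix},\qquad
q=\begin{bmatrix}\lambda e+Zh\\ \lambda e-Zh\end{bmatrix}.
\]
The eigenvalues of $M$ are $1$ and those of $2Z-I$, so they lie in $[1,2\kappa]$. For $x=\col(\gamma,\theta)$ we get $s=\col(\lambda(e-z)+\theta,\ \lambda(e+z)+\gamma)\ge0$. Complementary slackness and $\gamma_i\theta_i=0$ give $x^\top s=0$. Hence this point is the solution of \eqref{eqn_lcp}.
\end{proof}

\subsection{Partial bases}
A \emph{partial basis} $B$ is a set of coordinates of $u$ that contains at most one member of each pair $(x_i,s_i)$. It is \emph{complete} if $|B|=m$. Let $S=\{i:x_i\in B\}$, and let $J$ index the pairs that $B$ does not meet. Set the partners of the coordinates in $B$ to zero and eliminate $x_S$ from $s=Mx+q$. This leaves
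\begin{equation}\label{eqn_reduced}
s_J=M_Bx_J+r_B(w),\qquad M_B=M_{JJ}-M_{JS}M_{SS}^{-1}M_{SJ},\qquad r_B=q_J-M_{JS}M_{SS}^{-1}q_S.
\end{equation}
Principal submatrices and Schur complements inherit the eigenvalue bounds of $M$, so $I\preceq M_B\preceq KI$. The LCP with data $(M_B,r_B(w))$ is the \emph{reduced problem}.

For $k\in B$, let $u^B_k(w)$ be the value of coordinate $k$ when $x_J=0$. It is affine in $w$. For general $x_J$, coordinate $k$ has a value $u_k$ with
\begin{equation}\label{eqn_shift}
|u_k-u_k^B(w)|\le K\|x_J\|.
\end{equation}
Indeed, the coefficients of $x_J$ form a row of $-M_{SS}^{-1}M_{SJ}$ or part of a row of the Schur complement of $M_{SS}$, and both matrices have norm at most $K$.

\begin{lemma}\label{lem_basis}
The solution of the reduced problem satisfies $\|x_J\|\le\|r_B\|$ and $\|s_J\|\le2K\|r_B\|$. If $u_k^B(w)>K\|r_B(w)\|$ for all $k\in B$, then $B\subseteq\supp u(w)$. Whenever $B\subseteq\supp u(w)$, the part $\col(x_J,s_J)$ of $u(w)$ solves the reduced problem.
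\end{lemma}
\begin{proof}
The bounds follow from $\|x_J\|^2\le x_J^\top M_Bx_J=-r_B^\top x_J$ and \eqref{eqn_reduced}. Under the stated inequality, \eqref{eqn_shift} shows that the reduced solution extends to a solution of \eqref{eqn_lcp} that is positive on $B$. For the last claim, the partners of $B$ vanish in $u(w)$, so \eqref{eqn_reduced} holds.
\end{proof}

Call $w$ \emph{regular} if $u_k^B(w)\ne0$ for every complete $B$ and every $k\in B$. For regular $w$, the support of $u(w)$ is a complete basis. Hence $r_B(w)\neq0$ for every proper subset $B$ of this support.

\begin{lemma}\label{lem_regular}
After one parameter is added, almost every parameter is regular, and any search tree that is correct at all regular parameters yields an exact search tree of the same depth for the original LCP.
\end{lemma}
\begin{proof}
Add $w_{d+1}p$ to $q$, with $p$ chosen outside finitely many hyperplanes so that every $u_k^B$ with $B$ complete depends on $w_{d+1}$. The irregular parameters then lie in finitely many hyperplanes. Choose a direction $b$ that is parallel to none of these and to no hyperplane tested by the tree. At each node, send the points of the hyperplane to the side into which $b$ points. Now any $w$ reaches the leaf that $w+tb$ reaches in the given tree for all small $t>0$. These points are regular, so the leaf map is correct at them, and by continuity at $w$. Finally set $w_{d+1}=0$.
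\end{proof}
In Section~\ref{sec_tree} and the Appendix, $w$ is regular and $d$ includes the added parameter.

\section{Preliminary: Norms Along the Central Path}
Fix an incomplete partial basis $B$ and put $G=[-M_B,\ I]$. For $r\in\rr^J$, let $\hat u(r)$ solve the LCP with data $(M_B,r)$. For $\tau>0$, let $a(r,\tau)=\col(x,s)>0$ be the point of its central path, defined by
\[
Ga(r,\tau)=r,\qquad x_is_i=\tau\quad(i\in J).
\]
This point exists and is unique, since $x$ minimizes $\frac12x^\top M_Bx+r^\top x-\tau\sum_i\ln x_i$. Define
\[
\|p\|_{r,\tau}=\min\big\{\|\Delta/a(r,\tau)\|:\ G\Delta=p\big\}.
\]
This norm measures a change $p$ of the right-hand side by the relative change of the variables that absorbs it. It is Euclidean: $\|p\|_{r,\tau}=\|R_{r,\tau}p\|$, where $R_{r,\tau}=(G\diag(a(r,\tau))^2G^\top)^{-1/2}$. From the definition,
\begin{equation}\label{eqn_compare}
a(r,\tau)\le c\,a(r',\tau')\quad\Longrightarrow\quad\|\cdot\|_{r',\tau'}\le c\,\|\cdot\|_{r,\tau}.
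\end{equation}
Write $a^\circ=a(0,1)$ and $\|\cdot\|_\circ=\|\cdot\|_{0,1}$.

\begin{lemma}\label{lem_path}
For all $r,r'$ and $0<\tau'\le\tau$:
\begin{enumerate}[label=(\roman*)]
\item $\hat u(r)\le m\,a(r,\tau)$ and $\|a(r,\tau)-\hat u(r)\|_\infty\le K\sqrt{m\tau}$;
\item $a(r,\tau')\le2m\,a(r,\tau)$ and $a(r,\tau)\le2m(\tau/\tau')\,a(r,\tau')$;
\item if $\|r'-r\|_{r,\tau}\le\frac12$, then $a(r,\tau)\le7m\,a(r',\tau)$ and $a(r',\tau)\le7m\,a(r,\tau)$;
\item $\hat u(r)\le14m^2\|r\|_\circ\,a^\circ$ and $e/(K\sqrt m)\le a^\circ\le K\sqrt m\,e$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_path}.
\end{proof}
The factors in (ii), (iii), and the first inequalities of (i) and (iv) do not involve $K$. For this reason it will suffice to record the variables to relative accuracy $m^{-O(1)}$, however large $K$ is.

\section{A Search Tree of Nearly Linear Depth}\label{sec_tree}
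The tree is obtained by unfolding a search procedure. Parameters are grouped into types according to the rough ratios between the coordinates of their solutions, and the procedure keeps a weight on each type. In one iteration it either lowers the weights of a constant fraction of the types, measured by weight, or adds coordinates to a partial basis.

To do so it must decide whether a norm is small. Certifying this can take $d$ hyperplane tests, so the procedure tests just one linear functional instead. The answer is sometimes misleading. We show that the functionals can be fixed in advance so that, for every input, only a small fraction of the answers mislead, and that the procedure tolerates this fraction.

The constants used below are
\begin{equation}\label{eqn_constants}
\begin{gathered}
D=3\cdot2^{8000},\qquad P=D^{2\lceil\log m\rceil+4},\qquad\Lambda=PK,\\
\rho=P^{-2},\qquad\eta=P^{-10},\qquad\tau_0=\Lambda^{-24m-4},\qquad\zeta=\eta\tau_0\Lambda^{-7}.
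\end{gathered}
\end{equation}
They have not been optimized. Note that $\log P=O(\log 2m)$ and $P\ge D^4m^3$. The latter is used without comment to absorb small powers of $m$ and $D$.

\subsection{Types}
Let $L$ be the least integer with $(1+\eta)^{-L}\le\zeta$. Two regular parameters have the same \emph{type} if their solutions have the same support and give the same signs to
\[
u_j-(1+\eta)^{-i}u_k,\qquad j,k\text{ in the support},\quad i=0,\dots,L.
\]
Let $V$ contain one representative of each type.

\begin{lemma}\label{lem_types}
It holds that $\ln|V|=O(m+d\log(2m\log2K))$. If $w$ has the type of $v\in V$, and $u_k(v)>0$ and $u_j(v)\le u_k(v)$, then
\begin{equation}\label{eqn_type}
\left|\frac{u_j(w)}{u_k(w)}-\frac{u_j(v)}{u_k(v)}\right|\le\eta\,\frac{u_j(v)}{u_k(v)}+\zeta.
\end{equation}
\end{lemma}
\begin{proof}
There are at most $2^m$ supports, and for each of them the coordinates are affine in $w$. Thus $|V|\le2^m(2m^2(L+1)+1)^d$, where $L=O(mP^{10}\log\Lambda)$. The two ratios in \eqref{eqn_type} are both at most $\zeta$, or both lie in one interval $[(1+\eta)^{-i-1},(1+\eta)^{-i}]$.
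\end{proof}

\subsection{Offline choice of the tests}
Suppose $V$ carries positive weights with sum $W$. Given an incomplete partial basis $B$, call $v\in V$ \emph{eligible} if $B\subseteq\supp u(v)$.

\begin{lemma}\label{lem_offline}
If the eligible representatives have total weight greater than $W/2$, then the following objects exist.
\begin{enumerate}[label=(\alph*)]
\item A linear form $\sigma$ with $|\sigma(p)|\le\|p\|_\circ$ such that
\[
Y=\{v\text{ eligible}:\ \sigma(r_B(v))\ge\|r_B(v)\|_\circ/P\}
\]
has weight at least $W/5$. For $v\in Y$, put $y_v=r_B(v)/\sigma(r_B(v))$.
\item A least $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ for which some $y\in\{y_v:v\in Y\}$ has more than half of the weight of $Y$ in
\[
C(y,\tau)=\{v\in Y:\ \|y_v-y\|_{y,\tau}\le\rho\}.
\]
Fix such a point $y$.
\item If $\tau>\tau_0$, a linear form $\ell$ with $|\ell(p)|\le\|p\|_{y,\tau}$ and a number $c$ such that each of the two sets
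\[
Y_\pm=\{v\in Y:\ \pm(\ell(y_v)-c)>P^{-4}/2\}
\]
has weight at least $W/100$.
\item If $\tau=\tau_0$, a number $\nu\ge\Lambda^{5-12m}$ such that $Q=\{k:a_k(y,\tau_0)\ge\nu\}$ is nonempty, $B\cup Q$ is a partial basis, and all other coordinates of $a(y,\tau_0)$ are less than $\nu\Lambda^{-6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_offline}.
\end{proof}
We fix a rule that selects these objects from $B$ and the weights alone.

\subsection{The search procedure}
An \emph{action} of the procedure is either a hyperplane test or a \emph{probe}. If the $i$th action is a probe, it asks whether
\[
|g_i^\top A(w)|\le t(w).
\]
Here $A$ is an affine map into $\rr^m$, padded with zeros if necessary, $t$ is an affine function, and $g_1,g_2,\ldots\in\rr^m$ is a list fixed offline. A probe has one yes/no answer and takes two hyperplane tests. It is \emph{faithful} at $w$ if
\begin{equation}\label{eqn_faithful}
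\|g_i\|\le D\sqrt m\quad\text{and}\quad\|A(w)\|/D\le|g_i^\top A(w)|\le D\|A(w)\|.
\end{equation}

Algorithm~\ref{alg} keeps the weights and a stack of \emph{frames} $(B,\mu)$, where $B$ is a partial basis and $\mu$ is an affine lower bound on the values $u^B_k$. To \emph{penalize} a set means to halve the weights of its members and end the iteration. The letter $g$ always denotes the vector of the current action. Weights are not restored when a frame is popped.

\begin{algorithm}[ht]
\caption{Search procedure for LCP \eqref{eqn_lcp}}\label{alg}
Give every $v\in V$ weight $1$, and start the stack with the frame $(\emptyset,+\infty)$. Inequalities with right-hand side $+\infty$ count as true and are not tested.

\textbf{repeat}, with $(B,\mu)$ the top frame and $r=r_B(w)$:
\begin{enumerate}[label=\arabic*.]
\item Probe $|g^\top r|\le\|g\|\Lambda^{-4}\mu$. If no, pop the frame and end the iteration.
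\item If the ineligible representatives have at least half of the weight, penalize them. Otherwise take the objects of Lemma~\ref{lem_offline} and test $\sigma(r)>0$. If no, penalize $Y$.
\item Put $p=R_{y,\tau}(r-\sigma(r)y)$ and probe $|g^\top p|\le2D\rho\,\sigma(r)$. If no, penalize $C(y,\tau)$.
\item If $\tau>\tau_0$, test $\ell(r)\le c\,\sigma(r)$. Penalize $Y_+$ if yes and $Y_-$ if no.
\item Now $\tau=\tau_0$. For $j=0,\dots,\lceil\log|Q|\rceil$, run a block of $2^j$ trials. A trial consists of the two probes
\[
|g^\top r|\le D^{2j+3}\cdot P\Lambda^{-4}\mu,\qquad|g^\top p|\le D^{2j+3}\cdot2\rho\,\sigma(r),
\]
and fails if either answer is no. If more than half of the trials in a block fail, \emph{reject} the block and end the iteration.
\item Put $B'=B\cup Q$ and $\mu'=\nu\sigma(r)/P$. Test $\mu'\le u_k^{B'}\le\mu/\Lambda$ for all $k\in Q$. If some test fails, end the iteration. Otherwise, if $B'$ is complete, \textbf{return} $u^{B'}$ extended by zeros, and if it is not, push $(B',\mu')$.
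\end{enumerate}
\end{algorithm}

The weights and the stack are determined by the string of previous answers. They are therefore attributes of a node of the tree, and are never computed online. They also do not depend on the vectors $g_i$ once the answers are given, which is what the next lemma needs.

\begin{lemma}\label{lem_vectors}
There is an absolute constant $c_0$ with the following property. For every integer $T\ge c_0d\log(2md)$, there are vectors $g_1,\dots,g_T$ such that, for every $w$, at most $T/2000$ of the first $T$ actions of Algorithm~\ref{alg} are unfaithful probes.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_vectors}.
\end{proof}

\subsection{Depth and online time complexity}
\begin{theorem}\label{thm_lcp}
Let $M\in\rr^{m\times m}$ be symmetric with $I\preceq M\preceq KI$, and let $q$ be affine in $d\le m$ parameters. Then LCP \eqref{eqn_lcp} has an exact search tree of depth $O(m+d\log(2m\log2K))$.
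\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

\begin{theorem}\label{thm_box}
For all real data $H\succ0$, $h_0$, and $E$, Box-QP \eqref{eqn_box} has an exact search tree of depth
\[
O\big(n+d\log(n\log2\kappa)\big).
\]
Given the tree, the minimizer is computed for every $w\in\rr^d$ in $O(nd+d^2\log(n\log2\kappa))$ operations. The implied constants are absolute.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm_lcp} to the LCP of Lemma~\ref{lem_reduction}, and compose the leaf maps offline with the affine recovery of $z$. Each test costs $O(d)$ operations and the leaf map costs $O(nd)$.
\end{proof}

\section{Lower Bounds}
The first example below is a Box-QP counterpart of the exponential Lasso path of \cite{MY}, with an explicit bound on $\kappa$. The second uses the classical transcendence degree argument \cite[Ch.~5]{BCS}.

\begin{theorem}\label{thm_lower}
Let $1\le d\le n$.
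\begin{enumerate}[label=(\roman*)]
\item There is a Box-QP \eqref{eqn_box} with $\log\kappa=O(n^2)$ for which every exact search tree has depth at least $n\log3$.
\item There is a Box-QP \eqref{eqn_box} with $\kappa\le2$ for which every computation tree that returns the minimizer, using $+,-,\times,\div$, comparisons, and arbitrary stored real constants, performs at least $nd/4$ operations on some input.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

Consider all instances with $\log\kappa\le n^b$, for a fixed $b>2$ and large $n$. If $d\le n/\log n$, Theorems~\ref{thm_box} and~\ref{thm_lower} show that the worst-case depth is $\Theta(n)$ and the worst-case online time is $\Theta(nd)$. If the whole linear term arrives online, the worst-case online time lies between $\Omega(n^2)$ and $O(n^2\log n)$.

\section{Applications}
\subsection{Lasso with a fixed design matrix}
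Let $A$ have full column rank $n$. By \cite[Sec.~II-B]{WB}, after dividing the Box-QP objective by $\lambda>0$, the minimizer of $\frac12\|Ax-b\|^2+\lambda\|x\|_1$ is $H(A^\top b-\lambda z^*)$, where $z^*$ solves \eqref{eqn_box} with $H=(A^\top A)^{-1}$ and $h=-HA^\top b/\lambda$. This Hessian depends on neither $b$ nor $\lambda$. One tree therefore gives the exact Lasso solution for all $b$ and $\lambda$, in $O(n^2\log(n\log2\kappa))$ operations once $A^\top b$ has been formed.

\subsection{Semidefinite Hessians}
The $\ell_1$-penalty MPC formulation in \cite{WB} has a singular Hessian when there are more constraints than variables, so Theorem~\ref{thm_box} does not apply to it directly. An approximate version holds, with a bound that does not depend on $H$.

\begin{corollary}\label{cor_psd}
Let $H\succeq0$ and $0<\epsilon\le1$. There is a search tree of depth $O(n+d\log(n\log(2/\epsilon)))$ that returns, for every $w$ with $\|h\|_\infty\le1$, a feasible point of \eqref{eqn_box} whose objective value is within $\epsilon$ of the minimum.
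\end{corollary}
\begin{proof}
Put $\beta=\epsilon/(4n)$ and $\bar\lambda=2n/\beta^2$. Form $H'$ by replacing each eigenvalue $\lambda_i$ of $H$ with $\min(\lambda_i,\bar\lambda)+\epsilon/n$. Its condition number is at most $1+32n^4/\epsilon^3$. Let $f$ and $f'$ be the two objectives, let $z'$ minimize $f'$ on the box, and let $\Pi$ project onto the eigenvectors with $\lambda_i>\bar\lambda$.

From $f'(z')\le0$ we get $\bar\lambda\|\Pi z'\|^2\le2n$, that is, $\|\Pi z'\|\le\beta$. Hence $z=(I-\Pi)z'/(1+\beta)$ is feasible, $z^\top Hz\le z'^\top H'z'$, and $h^\top(z-z')\le2\beta n=\epsilon/2$. Also $f'\le f+\epsilon/2$ on the box. Therefore $f(z)\le f'(z')+\epsilon/2\le\min f+\epsilon$. Apply Theorem~\ref{thm_box} to $H'$, and absorb the map $z'\mapsto z$ into the leaves.
\end{proof}
A uniform grid needs $O(d\log(n/\epsilon))$ tests for the same task, so the corollary is of interest at high accuracy.

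\section{Conclusion}
For a fixed positive definite Hessian and unrestricted preprocessing, a Box-QP can be solved exactly, with a worst-case certificate, within a factor $O(\log(n\log2\kappa))$ of the cost of a triangular solve. The cubic online cost in \cite{WB} is therefore not forced by the need to identify the active set. This is an existence result. The tree may need exponential storage, the constants are far too large for implementation, and time-varying Hessians are not covered. It remains open whether the $\log\log\kappa$ term can be removed, whether the same depth is possible for exact solutions with singular Hessians, and how much of the saving survives with polynomial storage.

\appendix
\subsection{Proof of Lemma~\ref{lem_path}}\label{app_path}
Let $a=a(r,\tau)=\col(x,s)$, and let $\tilde u=\col(\tilde x,\tilde s)\ge0$ satisfy $G\tilde u=r$. Since $\tilde s-s=M_B(\tilde x-x)$ and $x_is_i=\tau$,
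\begin{equation}\label{eqn_basic}
\|\tilde x-x\|^2\le(\tilde x-x)^\top(\tilde s-s)\le\tilde x^\top\tilde s+m\tau-\tau\sum_k\tilde u_k/a_k.
\end{equation}
In particular,
\begin{equation}\label{eqn_dominate}
\tilde u\le(m+\tilde x^\top\tilde s/\tau)\,a.
\end{equation}

(i) Take $\tilde u=\hat u(r)$. Then \eqref{eqn_dominate} is the first claim. By \eqref{eqn_basic}, $\|\tilde x-x\|\le\sqrt{m\tau}$, and so $\|\tilde s-s\|\le K\sqrt{m\tau}$.

(ii) Take $\tilde u=a(r,\tau')$ in \eqref{eqn_dominate} to get the first claim. Apply it to the partner of a coordinate and take reciprocals to get the second.

(iii) Choose $\Delta$ with $G\Delta=r'-r$ and $\|\Delta/a\|\le\frac12$. Then $\tilde u=a+\Delta$ satisfies $G\tilde u=r'$, $\tilde u\ge a/2$, and $\tilde x^\top\tilde s\le9m\tau/4$. By \eqref{eqn_dominate} for $r'$, we have $a/2\le(13m/4)\,a(r',\tau)$. The reverse bound again follows from the partner coordinates.

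(iv) If $\|r\|_\circ=\frac12$, then (i) and (iii) give $\hat u(r)\le m\,a(r,1)\le7m^2a^\circ$. Homogeneity extends this to all $r$. Since $\hat u(0)=0$, part (i) gives $a^\circ\le K\sqrt m\,e$. Partner coordinates of $a^\circ$ have product $1$, which gives the lower bound. \qed

\subsection{Proof of Lemma~\ref{lem_offline}}\label{app_offline}
For a Euclidean norm $p\mapsto\|Rp\|$ on $\rr^J$, consider the random form $\ell(p)=g^\top Rp/\|g\|$ with $g$ standard Gaussian. Always $|\ell(p)|\le\|Rp\|$. A standard normal variable exceeds $1/10$ in absolute value with probability above $0.9$, and $\|g\|\le4\sqrt m$ with probability at least $15/16$. Thus, for $p\ne0$,
\begin{equation}\label{eqn_random}
\Pr\big[|\ell(p)|\ge\|Rp\|/P\big]\ge\tfrac45,\qquad\Pr\big[\ell(p)\ge\|Rp\|/P\big]\ge\tfrac25.
\end{equation}

(a) Eligible representatives have $r_B(v)\ne0$. Apply the second inequality to $\|\cdot\|_\circ$ and average over them.

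(b) By Lemma~\ref{lem_path}(i) for the partner coordinate, each coordinate of $a(y,\tau)$ is at least $\tau/(\|\hat u(y)\|_\infty+K\sqrt{m\tau})$. This tends to infinity with $\tau$, so $C(y,\tau)=Y$ for large $\tau$.

(c) Let $v\in C(y,\tau)$. Lemma~\ref{lem_path}(ii), (iii), and \eqref{eqn_compare} give
\[
\|\cdot\|_{y_v,\tau/2}\le4m\|\cdot\|_{y_v,\tau}\le28m^2\|\cdot\|_{y,\tau}.
\]
Hence every $v'\in Y$ with $\|y_{v'}-y_v\|_{y,\tau}\le P^{-3}$ lies in $C(y_v,\tau/2)$. By the minimality of $\tau$, that set has at most half of the weight of $Y$. Draw $v$ and $v'$ independently from $Y$ in proportion to their weights. Then $\|y_{v'}-y_v\|_{y,\tau}>P^{-3}$ with probability at least $\frac14$. By \eqref{eqn_random} and averaging, some form with $|\ell(p)|\le\|p\|_{y,\tau}$ satisfies
\[
\Pr\big[|\ell(y_v)-\ell(y_{v'})|>P^{-4}\big]\ge\tfrac15.
\]
Choose $c_-$ and $c_+$ such that
\[
\Pr[\ell(y_v)<c_-]\le\tfrac1{20}\le\Pr[\ell(y_v)\le c_-],\qquad
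\Pr[\ell(y_v)>c_+]\le\tfrac1{20}\le\Pr[\ell(y_v)\ge c_+].
\]
Both $\ell(y_v)$ and $\ell(y_{v'})$ lie in $[c_-,c_+]$ with probability at least $0.81>\frac45$, so $c_+-c_->P^{-4}$. With $c=(c_-+c_+)/2$, each of $Y_\pm$ has at least $\frac1{20}$ of the weight of $Y$.

(d) By Lemma~\ref{lem_path}(iv),
\[
1=\sigma(y)\le\|y\|_\circ\le\|\hat u(y)/a^\circ\|\le mK\|\hat u(y)\|_\infty.
\]
By part (i) of that lemma, some coordinate of $a(y,\tau_0)$ is at least $1/(m^2K)\ge\Lambda^{-1}$. There are at most $2m-1$ other coordinates. So one of the $2m$ intervals $[\Lambda^{-7-6i},\Lambda^{-1-6i})$, $i=0,\dots,2m-1$, contains no coordinate. Let $\nu$ be its right endpoint. Since $\tau_0<\nu^2$, the set $Q$ contains no two partners. \qed

\subsection{Proof of Lemma~\ref{lem_vectors}}\label{app_vectors}
Draw $g_1,\dots,g_T$ as independent standard Gaussian vectors. Fix one of the $2^T$ strings of answers. The string determines which actions are probes, and it determines their maps $A_i$, without reference to the vectors $g_i$.

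Put $N=mD^2$. Partition $\rr^d$ into cells by the signs of the functions
\[
A_{i,j}-(l/N)A_{i,k},
\]
where $i$ ranges over the probes, $j$ and $k$ over the coordinates, and $l$ over the integers with $|l|\le N$. There are at most $(2Tm^2(2N+1)+1)^d$ cells, which is at most $2^T$ if $c_0$ is large enough.

Fix a cell and a probe $i$. Either $A_i$ vanishes on the whole cell, or it vanishes nowhere on it. In the second case, the cell determines a coordinate of $A_i$ of largest absolute value, the sign of that coordinate, and the ratio of every other coordinate to it up to $1/N$. Thus $A_i/\|A_i\|_\infty$ varies by at most $\sqrt m/N$ on the cell. Radial projection onto the unit sphere is $1$-Lipschitz outside the open unit ball, so $A_i/\|A_i\|$ stays within $\sqrt m/N$ of a fixed unit vector $b_i$. In the first case, let $b_i$ be any unit vector.

Call $i$ \emph{good} if $\|g_i\|\le D\sqrt m$ and $2/D\le|g_i^\top b_i|\le D/2$. A good probe is faithful on the whole cell, because $\|g_i\|\sqrt m/N\le1/D$. The probes fail to be good independently, each with probability at most $1/D^2+2/D+4/D^2\le3/D$. Hence more than $T/2000$ of them fail to be good with probability at most
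\[
2^T(3/D)^{T/2000}=2^{-3T}.
\]
There are at most $2^{2T}$ pairs of a string and a cell, so some choice of $g_1,\dots,g_T$ works for all pairs. Every $w$ produces some string of answers and lies in some cell of that string. \qed

\subsection{Proof of Theorem~\ref{thm_lcp}}\label{app_main}
Fix a regular input $w$, and let $v^*\in V$ represent its type. All affine functions are evaluated at $w$ unless another argument is shown. When $\sigma(r)>0$, write $\bar r=r/\sigma(r)$. The vector $p$ of Step~3 then satisfies
\[
\|p\|=\sigma(r)\,\|\bar r-y\|_{y,\tau}.
\]
We first prove three lemmas, which hold for any list of vectors $g_i$.

\begin{lemma}\label{lem_close}
Suppose $v^*\in Y$, and put $y^*=y_{v^*}$. Then $\sigma(r)>0$, and $\|\bar r-y^*\|_{y^*,\tau}\le P^{-6}$ for all $\tau\ge\tau_0$.
\end{lemma}
\begin{proof}
Put $u^*=\hat u(y^*)$. Since $\|y^*\|_\circ\le P$, Lemma~\ref{lem_path}(iv) gives $u^*\le P^2a^\circ\le\Lambda^3e$. The solutions at $w$ and $v^*$ have the same support, which contains $B$. By Lemma~\ref{lem_basis}, their parts indexed by $J$ are $\hat u(r)$ and a positive multiple of $u^*$. Choose $\lambda>0$ so that $\hat u(\lambda r)$ and $u^*$ agree in a largest coordinate of $u^*$. By \eqref{eqn_type},
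\begin{equation}\label{eqn_close}
|\hat u(\lambda r)-u^*|\le\eta u^*+\zeta\Lambda^3e.
\end{equation}
The matrix $G$ maps $\hat u(\lambda r)-u^*$ to $\lambda r-y^*$. Dividing \eqref{eqn_close} by $a^\circ\ge e/\Lambda$ therefore gives
\[
\|\lambda r-y^*\|_\circ\le\sqrt{2m}\,(\eta P^2+\zeta\Lambda^4)\le P^{-7}.
\]
Since $\sigma(y^*)=1$, we have $\sigma(\lambda r)=1+\beta$ with $|\beta|\le P^{-7}$. Thus $\sigma(r)>0$ and $\bar r=\lambda r/(1+\beta)$. By \eqref{eqn_close} and homogeneity,
\[
|\hat u(\bar r)-u^*|\le4P^{-7}u^*+2\zeta\Lambda^3e.
\]
Lemma~\ref{lem_path}(i) gives $a(y^*,\tau_0)\le2\Lambda^3e$, so the partner relation gives $a(y^*,\tau_0)\ge\tau_0e/(2\Lambda^3)$. By Lemma~\ref{lem_path}(ii), $a(y^*,\tau)\ge\tau_0\Lambda^{-4}e$ for $\tau\ge\tau_0$. Also $u^*\le m\,a(y^*,\tau)$. Hence
\[
\|\bar r-y^*\|_{y^*,\tau}\le\sqrt{2m}\,\big(4mP^{-7}+2\zeta\Lambda^7/\tau_0\big)\le P^{-6}.\qedhere
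\]
\end{proof}

In an iteration that reaches Step~5, define
\[
X=\max\left\{\frac{\|r\|}{P\Lambda^{-4}\mu},\ \frac{\|p\|}{2\rho\,\sigma(r)}\right\},
\]
where the first ratio is zero in the initial frame.

\begin{lemma}\label{lem_push}
(a) Whenever all tests of Step~6 hold, $u_k^{B'}\ge\mu'>0$ for all $k\in B'$. Consequently every frame satisfies $u^B_k\ge\mu>0$ for $k\in B$, and any returned vector is $u(w)$.

(b) If Step~6 is reached with $X\le P$, then all of its tests hold and $\|r_{B'}\|\le\Lambda^{-4}\mu'$.
\end{lemma}
\begin{proof}
(a) We argue by induction over the pushes. Step~2 ensures that $\mu'>0$, and the bound for $k\in Q$ is tested. In the point that defines $u^{B'}$, the vector $x_J$ is supported in $Q$, so $\|x_J\|\le\sqrt m\,\mu/\Lambda$. For $k\in B$, \eqref{eqn_shift} gives
\[
u_k^{B'}\ge\mu-K\sqrt m\,\mu/\Lambda\ge\mu/\Lambda\ge\mu'.
\]
If $B'$ is complete, the returned vector is nonnegative and complementary, so it solves \eqref{eqn_lcp}.

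(b) The assumption gives $\|r\|\le P^2\Lambda^{-4}\mu$ and $\|\bar r-y\|_{y,\tau_0}\le2/P\le\frac12$. In particular $K\|r\|<\mu$. By (a) and Lemma~\ref{lem_basis}, $B\subseteq\supp u(w)$, and the part of $u(w)$ indexed by $J$ is $\sigma(r)\hat u(\bar r)$. Note that $K\sqrt{m\tau_0}\le\Lambda^{-12m-1}\le\nu\Lambda^{-6}$. Lemma~\ref{lem_path}(i) and (iii) therefore give
\[
\hat u_k(\bar r)\ge\frac{\nu}{7m}-\nu\Lambda^{-6}>0\quad(k\in Q),\qquad
\hat u_k(\bar r)\le7m^2\nu\Lambda^{-6}\quad(k\notin Q).
\]
So $B'\subseteq\supp u(w)$. Let $J'$ index the pairs that $B'$ does not meet, and write $u(w)=\col(x,s)$. The second estimate yields
\[
\|s_{J'}\|+K\|x_{J'}\|\le14m^{5/2}K\nu\Lambda^{-6}\sigma(r)\le\nu\Lambda^{-5}\sigma(r).
\]
Since $r_{B'}=s_{J'}-M_{B'}x_{J'}$, we obtain $\|r_{B'}\|\le P\Lambda^{-5}\mu'\le\Lambda^{-4}\mu'$. For $k\in Q$, \eqref{eqn_shift} applied to $B'$ gives
\[
u_k^{B'}\ge\nu\sigma(r)\Big(\frac1{7m}-\Lambda^{-6}-\Lambda^{-5}\Big)\ge\mu'.
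\]
Together with the bounds in Lemma~\ref{lem_basis}, it also gives
\[
u_k^{B'}\le2K\|r\|+K\|r\|\le3KP^2\Lambda^{-4}\mu\le\mu/\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_penalty}
An iteration whose probes are all faithful does not penalize $v^*$.
\end{lemma}
\begin{proof}
Suppose the iteration passes Step~1. By \eqref{eqn_faithful},
\begin{equation}\label{eqn_step1}
\|r\|\le D^2\sqrt m\,\Lambda^{-4}\mu\le P\Lambda^{-4}\mu.
\end{equation}
Lemmas~\ref{lem_push}(a) and~\ref{lem_basis} show that $B\subseteq\supp u(w)$, so $v^*$ is eligible. All other sets that can be penalized are subsets of $Y$. We may therefore assume that $v^*\in Y$. Lemma~\ref{lem_close} gives $\sigma(r)>0$, so Step~2 does not penalize $v^*$.

Suppose $v^*\in C(y,\tau)$. By Lemma~\ref{lem_path}(iii), $\|\bar r-y^*\|_{y,\tau}\le7mP^{-6}\le\rho$. Thus $\|\bar r-y\|_{y,\tau}\le2\rho$, and the faithful probe in Step~3 answers yes. So Step~3 does not penalize $v^*$.

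If Step~4 is reached, faithfulness in Step~3 gives
\begin{equation}\label{eqn_step3}
\|\bar r-y\|_{y,\tau}\le2D^2\rho\le\tfrac12.
\end{equation}
Apply Lemma~\ref{lem_path}(iii) to the pairs $(y,\bar r)$ and $(y^*,\bar r)$. Then
\[
|\ell(\bar r)-\ell(y^*)|\le\|\bar r-y^*\|_{y,\tau}\le49m^2P^{-6}\le P^{-4}/2.
\]
Hence $v^*\notin Y_+$ if $\ell(\bar r)\le c$, and $v^*\notin Y_-$ if $\ell(\bar r)>c$.
\end{proof}

We now prove Theorem~\ref{thm_lcp}. Suppose the procedure performs at least $T$ actions on the input $w$, and let $U$ be the number of unfaithful probes among the first $T$. The iterations completed within these actions fall into four classes.

\textbf{(1) Penalizing iterations.} Each has at most $4$ actions. By Lemma~\ref{lem_offline}, each halves at least $1/100$ of the total weight. By Lemma~\ref{lem_penalty}, the weight of $v^*$ stays at least $2^{-U}$. If there are $t$ such iterations, then $2^{-U}\le|V|(199/200)^t$, so $t\le200(\ln|V|+U)$. They use at most $800(\ln|V|+U)$ actions in total.

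\textbf{(2) Iterations that reach Step~6 with $X\le P$.} Any iteration whose last block in Step~5 has index $j$ uses at most
\begin{equation}\label{eqn_cost}
3+2(2^{j+1}-1)+2^{j+1}\le7\cdot2^j
\end{equation}
actions, which is at most $14|Q|$. By Lemma~\ref{lem_push}(b), an iteration of the present class either returns or pushes a frame with $\|r_{B'}\|\le\Lambda^{-4}\mu'$. By the Cauchy--Schwarz inequality, such a frame passes Step~1 for every $g$, so it is never popped. The sets $Q$ of these iterations are therefore disjoint parts of one partial basis. They use at most $14m$ actions in total.

\textbf{(3) All other iterations that reach Step~5.} Let $j$ be the index of the last block. We claim that the iteration contains at least $2^{j-2}$ unfaithful probes. A trial in block $i$ whose probes are faithful succeeds if $X\le D^{2i+2}$ and fails if $X>D^{2i+4}$. There are three cases.
\begin{itemize}
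\item Block $0$ is rejected. If all probes were faithful, \eqref{eqn_step1} and \eqref{eqn_step3} would give $X\le D^2$, and its trial would succeed. So at least one probe is unfaithful.
\item Block $j\ge1$ is rejected. If $X\le D^{2j+2}$, each of its more than $2^{j-1}$ failed trials contains an unfaithful probe. If $X>D^{2j+2}$, the same holds for each successful trial of block $j-1$, and there are at least $2^{j-2}$ of those.
\item No block is rejected. Then $X>P\ge D^{2j+4}$, so each successful trial of block $j$ contains an unfaithful probe. There are at least $2^{j-1}$ of those.
\end{itemize}
By \eqref{eqn_cost}, these iterations use at most $28U$ actions in total. There are at most $U$ of them.

\textbf{(4) Popping iterations.} Each has one action and removes a frame that was pushed in class (3). They use at most $U$ actions in total.

An unfinished last iteration has at most $14m$ actions. Adding the bounds gives
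\begin{equation}\label{eqn_total}
T\le829U+800\ln|V|+28m.
\end{equation}
Let $T$ be the least integer greater than both $1600\ln|V|+56m$ and $c_0d\log(2md)$, and take the vectors of Lemma~\ref{lem_vectors}. Then $829U\le T/2$, which contradicts \eqref{eqn_total}. Thus, on every regular input, the procedure returns after fewer than $T$ actions. Its output is correct by Lemma~\ref{lem_push}(a).

Unfolding the first $T$ actions gives a search tree of depth at most $2T$, in which leaves reached by no regular parameter are labeled arbitrarily. Lemma~\ref{lem_types} gives $T=O(m+d\log(2m\log2K))$, and Lemma~\ref{lem_regular} makes the tree exact. \qed

\subsection{Proof of Theorem~\ref{thm_lower}}\label{app_lower}
(i) It suffices to take $d=1$, since unused parameters can be added. Define $t_1=3w$ and $t_{k+1}=3(t_k-2z_k)$, and minimize
\[
\tfrac12\sum_{k=1}^n\delta^k(z_k-t_k)^2,\qquad\delta=100^{-n},
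\]
over the box. The Hessian is $F^\top\diag(\delta,\dots,\delta^n)F$, where $F$ is unit lower triangular with entries of absolute value at most $3^n$. Hence $\log\kappa=O(n^2)$.

For $|w|\le1$ and feasible $z$, we have $|z_j-t_j|\le2\cdot3^n$ and $|\partial t_j/\partial z_k|\le3^n$. Let $\clip$ denote the projection onto $[-1,1]$. Dividing the $k$th partial derivative by $\delta^k$ shows that the minimizer satisfies
\[
z_k=\clip(t_k+\xi_k),\qquad|\xi_k|\le\xi:=2n9^n\delta\le\tfrac34\,3^{-n}.
\]
Fix a pattern $b\in\{-1,0,1\}^n$. Put $\bar t_{n+1}=0$, and define $\bar t_k=2b_k+\bar t_{k+1}/3$ if $b_k\ne0$, and $\bar t_k=-\bar t_{k+1}/3$ if $b_k=0$. Backward induction gives
\[
|\bar t_k-2b_k|\le1-3^{k-n},\qquad\bar t_{k+1}=3(\bar t_k-2\clip\bar t_k).
\]
The map $t\mapsto3(t-2\clip t)$ is $3$-Lipschitz, so $|t_{k+1}-\bar t_{k+1}|\le3|t_k-\bar t_k|+6\xi$ at the minimizer. If $|3w-\bar t_1|\le\xi$, then $|w|\le1$, and this recursion gives $|t_k-\bar t_k|+3\xi\le4\cdot3^{k-1}\xi\le3^{k-n}$. Thus $|t_k+\xi_k-2b_k|<1$. On this interval of $w$, we have $z_k=b_k$ when $b_k\ne0$, and $|z_k|<1$ when $b_k=0$.

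The parameters that reach a given leaf form a convex set, on which $z$ is affine. If this set contained the centers of two such intervals, a coordinate equal to $\pm1$ near one center would have the same value at the other. The two patterns would then coincide. So the tree has at least $3^n$ leaves.

(ii) Let $h=\col(w,0)$. Choose $H$ close enough to $I$ that $\kappa\le2$, with the entries of $H^{-1}$ on and above the diagonal algebraically independent over $\mathbb Q$. Near $w=0$ the minimizer is $-H^{-1}\col(w,0)$. This linear map has $nd-d(d-1)/2\ge nd/2$ algebraically independent coefficients.

If at most $T$ operations are performed on every input, there are finitely many paths. One of them is followed by a set of positive measure near $0$. The rational functions computed on this path must then agree identically with the linear map. The path uses at most $2T$ constants, and the coefficients lie in the field that they generate. Hence $2T\ge nd/2$. \qed

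\end{document}
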